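# Exclusive Group Sparse Recovery in a Fixed Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian linear model is studied whose covariates form $k$ groups, each containing $s$ nonzero coefficients. The question is how many observations are needed to find the entire support when the solver must stop after a fixed number of iterations. Sharp thresholds are derived for coefficients of equal magnitude and for every group size. For bounded groups, the threshold for first-order methods with $\ell$ iterations is $4sk\log_\ell k$, where $\log_\ell$ is the $\ell$-fold iterated logarithm. Without the exclusive structure it is twice as large. The active set algorithm for the exclusive group Lasso covers the support with $\ell s$ atoms above the threshold $2(s+1)k\log_\ell k$, and no rule that chooses atoms from gradient information succeeds below it. The lower bounds allow unlimited computation between matrix–vector products.

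## 1 Introduction

Sparse regression often comes with side information about where the nonzero coefficients lie. In the exclusive group sparsity model, the covariates are divided according to a partition $\mathcal G$, and each group contributes only a few of them to the support. The associated penalty,
$$
\Omega_{\rm excl}(\mathbf x)=\Bigl(\sum_{G\in\mathcal G}\|\mathbf x_G\|_1^2\Bigr)^{1/2},
$$
was used for feature selection by Zhou et al. (2010) and analyzed for regression by Campbell and Allen (2017).

Gregoratti, Mestre and Buelga (2021) treat $\Omega_{\rm excl}$ as an atomic norm whose atoms have one nonzero entry per group. They give a proximal algorithm, and an active set algorithm that moves along an *evolution graph* in which each edge enlarges the support by one atom. They also study signed support consistency of the exact minimizer as the number of groups grows, and remark that so weak a structure should gain little over plain sparsity.

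Their evolution graph has a feature with no counterpart for the Lasso. A support with $s$ entries in each of $k$ groups lies only $s$ edges away from the empty set, however large $k$ is. It therefore makes sense to stop after a number of iterations that does not grow with the problem. How many observations does exact support recovery then require, and what is exclusivity worth under such a budget?

We answer both questions for Gaussian designs, with sharp constants. For small groups, each additional round of iterations applies one more logarithm to the number of observations needed per coefficient, and exclusivity halves the sample size. For groups of polynomial size, two rounds are as good as any fixed number, and the gain from exclusivity disappears after the first round.

Section 2 sets up the problem and reviews earlier results. Section 3 describes the distribution of successive gradients. Sections 4 and 5 give sufficient sample sizes for a projected gradient iteration and for the active set algorithm. Section 6 shows that these sample sizes are necessary, and Section 7 concludes. The theorems are proved in the appendices.

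## 2 Fixed-budget recovery formulation

Let $\mathcal G$ split $[p]$ into $k$ groups of size $m$, and put $K=sk$. We observe $\mathbf y=\mathbf A\mathbf x^*+\mathbf w\in\mathbb R^n$ and use the loss $L(\mathbf x)=\|\mathbf y-\mathbf A\mathbf x\|^2/(2n)$. Unmarked norms are Euclidean or spectral. Two assumptions hold throughout.

**(A1)** The entries of $\mathbf A$ are independent $N(0,1)$ variables, $\mathbf w\sim N(\mathbf 0,\sigma^2\mathbf I)$, and $\mathbf A,\mathbf w,\mathbf x^*$ are independent.

**(A2)** The number of groups $k$ tends to infinity. The integers $s,\ell\ge1$ and the numbers $\sigma>0$ and $\epsilon\in(0,1)$ are fixed. Both $n$ and $m>s$ may depend on $k$ arbitrarily.

We write w.h.p. for "with probability tending to one". Let $\mathcal X_{\rm excl}$ be the set of vectors in $\{0,\pm1\}^p$ with exactly $s$ nonzero entries per group. Let $\mathcal X_{\rm plain}$ be the set of those with exactly $K$ nonzero entries overall.

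To count iterations we must say what one iteration may do. Fix a positive integer $d=k^{o(1)}$.

**Definition.** A *procedure* knows $\mathbf y$ and the model parameters. It may be randomized and has unlimited computing power, but it reaches $\mathbf A$ only through adaptively chosen products. An iteration consists of at most $d$ products $\mathbf A^\top\mathbf r$, followed by products $\mathbf A\mathbf u$ of one of two kinds.

- A *first-order method* uses at most $d$ vectors $\mathbf u$ per iteration. Up to scaling, their entries are integers of magnitude at most $2^d$.
- A *walk* selects at most one index per group in each iteration and reads the corresponding columns of $\mathbf A$.

The integrality condition only says that $\mathbf u$ is stored with finite precision. The first class thus contains implementations of the proximal algorithm, iterative thresholding and approximate message passing, started at zero with prescribed step sizes. The second class models arbitrary rules for moving along the evolution graph.

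Set
$$
a=\log m,\qquad b=\log_\ell k,
$$
where $\log_1=\log$ and $\log_{j+1}=\log\circ\log_j$. For an integer $j\ge1$, define
$$
\psi_j(a,b)=\max_{0\le\theta\le b}\Bigl(\sqrt{2j(a+\theta)}+\sqrt{2(b-\theta)}\Bigr)^2=
\begin{cases}2(\sqrt{ja}+\sqrt b)^2&\text{if } jb\le a,\\ 2(j+1)(a+b)&\text{if } jb\ge a.\end{cases}\tag{1}
$$
Our three thresholds are
$$
n_{\rm excl}=K\psi_1(a,b),\qquad n_{\rm plain}=2K\bigl(\sqrt{a+b}+\sqrt b\bigr)^2,\qquad n_{\rm act}=k\psi_s(a,b).\tag{2}
$$
Each lies between $2k(a+b)$ and a constant multiple of it.

### 2.1 Other approaches to exact support recovery

With no limit on iterations, the Lasso recovers the signed support from about $2K\log(p-K)$ observations (Wainwright, 2009). A two-stage method needs only order $K\log(ep/K)+\sigma^2\log p$ (Ndaoud and Tsybakov, 2020).

At the other extreme, one gradient evaluation amounts to marginal regression, which needs order $K\log p$ observations (Fletcher et al., 2009; Genovese et al., 2012). The case $\ell=1$ of (2) has a familiar form. In particular, $\psi_1$ inverts the error exponent of orthogonal signaling (Gallager, 1968). Our main contribution is the case $\ell\ge2$.

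For the exclusive model, Adcock et al. (2021) prove geometric convergence of thresholding algorithms under a restricted isometry condition. Their bound needs $n$ of order $K^{1+1/\ell}\log m$ to bring the error down to a constant in $\ell$ iterations. Bouchot et al. (2016) give iteration counts for hard thresholding pursuit under plain sparsity. For $s=1$, our model is close to a sparse superposition code. The iterative decoders of Joseph and Barron (2014) and Rush et al. (2017) are shown to leave a small fraction of the groups in error.

Celentano et al. (2020) determine the best limiting error per coordinate of first-order methods when $n$ is proportional to $p$. Such limits do not distinguish $o(k)$ errors from none, which is the distinction needed here. Simchowitz et al. (2018) use likelihood ratios to prove matrix–vector lower bounds for eigenvector computation. A tradeoff of the shape $k\log_\ell k$ is also known for $\ell$-round communication protocols for sparse set disjointness (Sağlam and Tardos, 2013).

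## 3 Gradient properties

The lemmas of this section are instances of the Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011).

We regard the noise as an extra covariate. Put $\bar{\mathbf A}=[\mathbf A,\mathbf w/\sigma]$ and $\bar{\mathbf x}=(\mathbf x^*,\sigma)$, so that $\mathbf y=\bar{\mathbf A}\bar{\mathbf x}$, and embed $\mathbb R^p$ in $\mathbb R^{p+1}$. At any moment of a procedure, let $U$ and $W$ be the spans of the vectors $\mathbf r$ and $\mathbf u$ submitted so far. Writing $\mathbf P$ for orthogonal projections, define
$$
V=W+\mathbb R\bar{\mathbf x},\qquad \mathbf v=\mathbf P_W^\perp\bar{\mathbf x},\qquad \nu=\|\mathbf v\|,\qquad \mathbf z=\bar{\mathbf A}\mathbf v=\mathbf y-\mathbf A\mathbf P_W\mathbf x^*.
$$
Thus $\nu^2=\|\mathbf P_W^\perp\mathbf x^*\|^2+\sigma^2$ is the energy still unexplained.

**Lemma 1.** Conditionally on $\mathbf x^*$ and on the past of the procedure:

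(i) For a unit vector $\mathbf q\perp U$, we have $\mathbf P_W^\perp\bar{\mathbf A}^\top\mathbf q\sim N(\gamma\mathbf v,\mathbf P_V^\perp)$, where $\gamma=\mathbf q^\top\mathbf z/\nu^2$.

(ii) For a unit vector $\mathbf u\in\mathbb R^p$ with $\mathbf u\perp W$, and $\alpha=\mathbf u^\top\mathbf x^*$, we have
$$
\mathbf P_U^\perp\mathbf A\mathbf u\sim N\bigl(\alpha\nu^{-2}\mathbf P_U^\perp\mathbf z,\ (1-\alpha^2\nu^{-2})\mathbf P_U^\perp\bigr).
$$

*Proof.* Given $\mathbf x^*$, the past reveals exactly $\bar{\mathbf A}\mathbf P_V$ and $\mathbf P_U\bar{\mathbf A}$. (The last column of the latter is recovered from $\mathbf y$.) These are adaptively chosen linear functionals of a standard Gaussian matrix. By induction on the number of products, the orthogonal component $\mathbf P_U^\perp\bar{\mathbf A}\mathbf P_V^\perp$ remains standard Gaussian on its subspace. Both statements now follow from $\mathbf P_W^\perp=\mathbf P_V^\perp+\mathbf v\mathbf v^\top/\nu^2$. ∎

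**Lemma 2.** Suppose that iteration $t=1,\dots,T$ makes a single product $\mathbf A^\top\mathbf r_t$, where $T\le n$. Let $V_t$ be the value of $V$ at its start. On an enlarged probability space there is a $(p+1)\times T$ matrix $\boldsymbol\Xi$ of independent $N(0,1)$ entries such that, for each $t$ and some random unit vector $\mathbf c_t$,
$$
\bar{\mathbf A}^\top\mathbf r_t-\|\mathbf r_t\|\,\boldsymbol\Xi\mathbf c_t\in V_t .\tag{3}
$$

*Proof.* Choose orthonormal vectors $\mathbf q_1,\mathbf q_2,\dots$ successively, with $\mathbf r_t\in\operatorname{span}(\mathbf q_1,\dots,\mathbf q_t)$, and submit these instead. Let column $t$ of $\boldsymbol\Xi$ be $\mathbf P_{V_t}^\perp\bar{\mathbf A}^\top\mathbf q_t+\mathbf P_{V_t}\mathbf g_t$, where $\mathbf g_t$ is a fresh standard Gaussian vector. By Lemma 1(i), this column is standard Gaussian given the past. It differs from $\bar{\mathbf A}^\top\mathbf q_t$ by an element of $V_t$, and the spaces $V_t$ increase. ∎

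Let $R_i$ be the norm of row $i$ of $\boldsymbol\Xi$. The $R_i$ are independent, and $|[\boldsymbol\Xi\mathbf c_t]_i|\le R_i$ however $\mathbf c_t$ depends on the data.

## 4 Projected gradient

Let $\mathcal X$ be $\mathcal X_{\rm excl}$ or $\mathcal X_{\rm plain}$, and let $n_{\mathcal X}$ be the corresponding threshold in (2). The Euclidean projection $\Pi$ onto $\mathcal X$ keeps the signs of the entries of largest magnitude, either $s$ per group or $K$ overall. Consider the first-order method
$$
\mathbf x^0=\mathbf 0,\qquad \mathbf x^{t+1}=\Pi\bigl(\mathbf x^t-\nabla L(\mathbf x^t)\bigr).
$$
This is iterative hard thresholding with rounded amplitudes.

**Theorem 1.** If $\mathbf x^*\in\mathcal X$ and $n\ge(1+\epsilon)n_{\mathcal X}$, then $\mathbf x^\ell=\mathbf x^*$ w.h.p.

*Proof.* See Appendix B.1. ∎

Informally, the thresholds are the sample sizes at which the first iteration leaves a fraction $e^{-b}$ of the groups in error. The signal-to-noise ratio of the next gradient is then larger by a factor of order $e^{b}$. The fraction of errors therefore falls like the reciprocal of a tower of exponentials, and it passes $1/k$ at iteration $\ell$.

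## 5 Active set

We now turn to the exclusive group Lasso. Start from $\mathcal J_0=\emptyset$ and $\hat{\mathbf x}^0=\mathbf 0$, and repeat two steps.

1. In each group, pick an index maximizing $|[\nabla L(\hat{\mathbf x}^t)]_i|$. Add these indices to $\mathcal J_t$ to obtain $\mathcal J_{t+1}$.
2. Let $\hat{\mathbf x}^{t+1}$ minimize $L(\mathbf x)+\frac\mu2\Omega_{\rm excl}^2(\mathbf x)$ among vectors supported in $\mathcal J_{t+1}$.

Step 1 adds the support of the atom most correlated with the gradient, so the algorithm is a walk. It follows the atom-by-atom evolution described in Section 5 of Gregoratti et al. (2021). Their pseudocode adds one index at a time and so needs at least $K$ iterations.

**Theorem 2.** Let $\mathbf x^*$ have $s$ nonzero entries per group, with magnitudes in a fixed interval $[1,\kappa]$. Assume that $\mu\ge0$, $\mu\sqrt k\to0$ and $n\ge(1+\epsilon)\kappa^2n_{\rm act}$. Then w.h.p.
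$$
\operatorname{supp}\mathbf x^*\subseteq\mathcal J_{\ell s}\qquad\text{and}\qquad\|\hat{\mathbf x}^{\ell s}-\mathbf x^*\|\le C\sigma,
$$
where $C$ depends only on $\ell s$.

*Proof.* See Appendix B.2. ∎

The squared penalty acts like $\lambda\Omega_{\rm excl}$ with $\lambda=\mu\Omega_{\rm excl}(\hat{\mathbf x})$. The condition on $\mu$ is therefore the usual requirement $\lambda\to0$. Thresholding $\hat{\mathbf x}^{\ell s}$ at $1/2$ makes a bounded number of errors in the signed support, and none if $\sigma<1/(2C)$.

## 6 Necessary sample size

For unit magnitudes, neither theorem can be improved by changing the algorithm within its class.

**Theorem 3.**

(i) Let $\mathbf x^*$ be uniform on $\mathcal X$ and let $n\le(1-\epsilon)n_{\mathcal X}$. Any sign vector output by a first-order method after $\ell$ iterations differs from $\mathbf x^*$ in at least $k^{\epsilon/4}$ entries w.h.p.

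(ii) Let $\mathbf x^*$ be uniform on $\mathcal X_{\rm excl}$, let $m>\ell s$, and let $n\le(1-\epsilon)n_{\rm act}$. After $\ell s$ iterations, any walk leaves at least $k^{\epsilon/4}$ support indices unselected w.h.p.

*Proof.* See Appendix C. ∎

Two of the hypotheses deserve comment. If $m\le\ell s$, a walk can simply select every index. If $\sigma$ were zero, one product with a fixed $\mathbf r\neq\mathbf 0$ would give the equation $(\mathbf A^\top\mathbf r)^\top\mathbf x=\mathbf r^\top\mathbf y$, whose only solution in $\mathcal X$ is almost surely $\mathbf x^*$.

The table lists the thresholds, up to factors $1+o(1)$, in three scenarios.

| Scenario | $n_{\rm plain}$ | $n_{\rm excl}$ | $n_{\rm act}$ |
|---|---|---|---|
| $\log m=o(\log_\ell k)$ | $8K\log_\ell k$ | $4K\log_\ell k$ | $2(s+1)k\log_\ell k$ |
| $\log m\sim\log_\ell k$ | $(6+4\sqrt2)K\log m$ | $8K\log m$ | $4(s+1)k\log m$ |
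| $\log_\ell k=o(\log m)$ | $2K\log m$ | $2K\log m$ | $2K\log m$ |

The ratio $n_{\rm plain}/n_{\rm excl}$ always lies in $[1,2]$, and the table shows that both ends are approached. Bounded groups fall in the first row for every $\ell$, so every additional round lowers the order of the sample size. Groups of size $m=k^c$ fall in the last row as soon as $\ell\ge2$. Finally, $n_{\rm act}=n_{\rm excl}$ when $s=1$. In that case the active set algorithm matches the best first-order method iteration for iteration.

## 7 Conclusions

Under a fixed iteration budget, exact support recovery has a sharp sample size threshold governed by an iterated logarithm of the number of groups. A projected gradient iteration attains it among first-order methods, and the greedy choice of atoms attains it on the evolution graph. Exclusivity saves a factor of up to two for first-order methods.

The constants are proved sharp for independent Gaussian designs and equal magnitudes, and for walks whose length is a multiple of $s$. Theorem 2 concerns the time at which the support is covered. It does not bound the time needed to reach the exact minimizer.

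## Appendix A. General results

In this appendix and the next, $\rho=n/k\ge a+b$, so that $\rho\to\infty$. The number of iterations $T$ is fixed. Let $S=\operatorname{supp}\bar{\mathbf x}$, which includes the noise index. For $1\le j\le\ell$, put
$$
b_j=\log_{\ell+1-j}k,\qquad N_j=ke^{-b_j}/\rho .
$$
Then $b_1=b$, $b_{j+1}=e^{b_j}$ and $b_\ell=\log k$. The $N_j$ decrease from $N_1=o(k)$ to $N_\ell=1/\rho$. When $\mathbf x^*$ has $s$ nonzero entries per group, define
$$
X_G=\Bigl(\sum_{i\in G\cap S}R_i^2\Bigr)^{1/2},\qquad M_G=\max_{i\in G\setminus S}R_i .
$$

**Lemma 3.** There is a constant $\Lambda=\Lambda(T)$ such that, for each fixed $\delta>0$, the following hold w.h.p.

(a) Uniformly over $I\supseteq S$ with $|I\setminus S|\le4s\ell N_1$, we have $\|\bar{\mathbf A}_I^\top\bar{\mathbf A}_I/n-\mathbf I\|=o(1)$ and $\sum_{i\in I}R_i^2=o(n)$.

(b) Whenever $I$ consists of $S$ and at most $T$ further indices per group, the singular values of $\bar{\mathbf A}_I/\sqrt n$ lie in $[1/\Lambda,\Lambda]$.

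(c) For $1\le j<\ell$, at most $N_{j+1}$ indices $i\in[p]$ satisfy $R_i^2\ge\delta n/(N_j+1)$.

(d) In the exclusive case, for $j\in\{1,s\}$, at most $N_1$ groups satisfy $X_G+\sqrt jM_G>\sqrt{\psi_j(a,b)}+\delta\sqrt\rho$.

(e) At most $N_1$ indices $i\in[p]$ satisfy either $i\in S$ and $R_i>\sqrt{2b}+\delta\sqrt\rho$, or $i\notin S$ and $R_i>\sqrt{2(a+b)}+\delta\sqrt\rho$.

*Proof.* We use two standard bounds (Davidson and Szarek, 2001). The norm of a standard Gaussian vector in $\mathbb R^N$ exceeds $\sqrt N+\sqrt{2u}$ with probability at most $e^{-u}$. For $N\le n$, the singular values of an $n\times N$ standard Gaussian matrix all lie within $\sqrt N+\sqrt{2u}$ of $\sqrt n$, except with probability $2e^{-u}$.

(a) Put $k_0=\lceil4s\ell N_1\rceil=o(k)$. There are at most $(ekm/k_0)^{k_0}=e^{o(n)}$ sets, each of size $o(n)$. Take a union bound.

(b) It suffices to treat at most $m^{Tk}\le e^{Tn}$ maximal sets, each of size $o(n)$. A union bound gives the upper estimate for large $\Lambda$. For a fixed unit vector $\mathbf h$, the chi-square lower tail gives
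$$
\Pr\bigl(\|\bar{\mathbf A}_I\mathbf h\|\le2\sqrt n/\Lambda\bigr)\le(2\sqrt e/\Lambda)^n .
$$
A $\Lambda^{-2}$-net of the sphere has $e^{o(n)}$ points. A second union bound, combined with the upper estimate, gives the lower estimate.

(c) The level $H=\delta n/(N_j+1)$ is at least $\frac\delta2\min(\rho^2b_{j+1},\rho k)$. Hence $H/(\rho+b_{j+1})\to\infty$. The expected count is at most $ke^{a-H/4}=o(N_{j+1})$, and Markov's inequality applies.

(d) The independent variables $X_G$ and $M_G$ are stochastically dominated by $\sqrt{sT}+\sqrt{2Z}$ and $\sqrt T+\sqrt{2(a+Z')}$, where $Z,Z'$ are independent standard exponentials. By (1),
$$
\Pr\Bigl(X_G+\sqrt jM_G>2\sqrt{sT}+\sqrt{\psi_j(a,u)}\Bigr)\le\Pr(Z+Z'>u)=(1+u)e^{-u}.
$$
Take $u=b+\delta'\rho$. Subadditivity of the square root gives $\sqrt{\psi_j(a,u)}\le\sqrt{\psi_j(a,b)}+\sqrt{2(j+1)\delta'\rho}$. For a small fixed $\delta'$, the expected count is therefore at most $k(1+u)e^{-u}=o(N_1)$.

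(e) For large $k$, the expected count is at most $(K+k)e^{-b-\delta^2\rho/8}=o(N_1)$. ∎

## Appendix B. Projected gradient and active set: Proofs

We work on the event of Lemma 3, with $\delta$ small in terms of the fixed parameters. All $o(1)$ terms are then bounded by deterministic sequences.

### B.1 Proof of Theorem 1

Given $\mathbf u\in\mathbb R^p$ and $\tau\ge0$, call an index $i$ *misplaced* if either $x_i^*\ne0$ and $x_i^*u_i\le\tau$, or $x_i^*=0$ and $|u_i|>\tau$. Then
$$
\|\Pi(\mathbf u)-\mathbf x^*\|^2\le4\,\#\{\text{misplaced indices}\}.\tag{4}
$$
To see this, pair each dropped support index with a wrongly kept index, within the same group in the exclusive case. Each pair contains a misplaced index. A support index kept with the wrong sign is also misplaced.

Put $E_t=\|\mathbf x^t-\mathbf x^*\|^2$. We prove by induction that $E_t\le4sN_t$ for $1\le t\le\ell$. This suffices, because $E_\ell$ is an integer and $N_\ell\to0$.

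*First iteration.* By (3), $\bar{\mathbf A}^\top\mathbf y/\|\mathbf y\|=\eta\bar{\mathbf x}+\boldsymbol\Xi\mathbf c_1$ for a scalar $\eta$. Taking the inner product with $\bar{\mathbf x}$ and using Lemma 3(a),
$$
\eta=(1+o(1))\sqrt{n/K}\ge\sqrt{n_{\mathcal X}/K}+3\delta\sqrt\rho .
$$
The projection is invariant under positive scaling. In the exclusive case, every group with $X_G+M_G<\eta$ is decoded correctly, so Lemma 3(d) gives $E_1\le4sN_1$. In the plain case, apply Lemma 3(e) and (4) with $\tau=\sqrt{2(a+b)}+\delta\sqrt\rho$.

*Later iterations.* Assume the claim up to some $t<\ell$. Define
$$
\mathbf h^j=\bar{\mathbf x}-\mathbf x^j,\qquad \mathbf f^j=(\bar{\mathbf A}^\top\bar{\mathbf A}/n-\mathbf I)\mathbf h^j .
$$
Then $\mathbf x^{j+1}=\Pi(\mathbf x^*+\mathbf f^j_{[p]})$ and $\|\mathbf h^j\|^2=E_j+\sigma^2$. The union $I$ of the supports of $\mathbf h^0,\dots,\mathbf h^t$ is covered by Lemma 3(a).

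Let $\mathbf r=\bar{\mathbf A}\mathbf h^t$ be the current residual. By (3),
$$
\boldsymbol\Delta:=\mathbf f^t-\frac{\|\mathbf r\|}{n}\boldsymbol\Xi\mathbf c_{t+1}=\sum_{j=0}^t\alpha_j\mathbf h^j
$$
for some scalars $\alpha_j$. This vector is supported in $I$, so Lemma 3(a) gives $\|\boldsymbol\Delta\|=o(\|\mathbf h^t\|)$.

We claim that $\|\boldsymbol\Delta\|_\infty=o(1)$. This is clear if $E_t=0$, so suppose $E_t\ge1$. For $j<t$, comparing $\mathbf x^{j+1}$ with $\mathbf x^*$ in the definition of the projection gives $E_{j+1}\le2\langle\mathbf f^j,\mathbf x^{j+1}-\mathbf x^*\rangle$. Hence
$$
E_{j+1}\le4\|\mathbf f^j_I\|^2=o(E_j+\sigma^2).
$$
The $E_j$ are integers, so $E_0,\dots,E_t$ are all positive and $E_{j+1}=o(E_j)$ for $j<t$.

The first $p$ entries of each $\mathbf h^j$ are integers of magnitude at most $2$. For $i<j\le t$, it follows that
$$
|\langle\mathbf h^i,\mathbf h^j\rangle|\le2E_j+\sigma^2=o(\|\mathbf h^i\|\,\|\mathbf h^j\|).
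$$
The vectors $\mathbf h^j$ are thus asymptotically orthogonal, and $|\alpha_j|\,\|\mathbf h^j\|\le2\|\boldsymbol\Delta\|$. Since $\|\mathbf h^j\|\ge\|\mathbf h^t\|$, every $\alpha_j$ is $o(1)$, which proves the claim.

Finally, $\|\mathbf r\|^2\le2n(4sN_t+\sigma^2)$. Therefore $|f_i^t|\ge1/2$ forces $R_i^2\ge\delta n/(N_t+1)$. Lemma 3(c) and (4) with $\tau=1/2$ give $E_{t+1}\le4N_{t+1}$. ∎

### B.2 Proof of Theorem 2

Let $T=\ell s$ and fix $t\le T$. Write $\mathcal J=\mathcal J_t$ and $\mathbf r=\mathbf y-\mathbf A\hat{\mathbf x}^t$, and let $\mathbf Q$ be the projection onto the range of $\mathbf A_{\mathcal J}$. Here $\mathbf v$ is $\bar{\mathbf x}$ with its entries in $\mathcal J$ set to zero.

*The residual.* Comparing the objective at $\hat{\mathbf x}^t$ and at $\mathbf 0$ gives $\|\mathbf r\|\le\|\mathbf y\|$. By Lemma 3(b), $\|\hat{\mathbf x}^t\|=O(\sqrt k)$. The optimality conditions give $|[\mathbf A^\top\mathbf r]_i|\le n\mu\|\hat{\mathbf x}^t_G\|_1$ for $i\in\mathcal J\cap G$. Consequently
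$$
\|\mathbf A_{\mathcal J}^\top\mathbf r\|\le n\mu T\|\hat{\mathbf x}^t\|=o(n),\qquad\|\mathbf Q\mathbf r\|=o(\sqrt n).\tag{5}
$$

We have $\mathbf r=\mathbf Q^\perp\mathbf z+\mathbf Q\mathbf r$. Define $\zeta$ by $\|\mathbf Q^\perp\mathbf z\|=\zeta\nu\sqrt n$. Since $\mathbf v$ vanishes on $\mathcal J$, the number $\zeta$ is at least the smallest singular value of $\bar{\mathbf A}_{S\cup\mathcal J}/\sqrt n$. Thus $\zeta\ge1/\Lambda$ always, and $\zeta\ge1-o(1)$ if $|\mathcal J\setminus S|\le sN_1$. Using $\nu\ge\sigma$ and $\|\mathbf z\|\le\Lambda\nu\sqrt n$, we obtain
$$
\|\mathbf r\|=(1+o(1))\zeta\nu\sqrt n,\qquad\mathbf z^\top\mathbf r=(1+o(1))\zeta^2\nu^2n .
$$

*One iteration.* Let $t<T$. By (3), the vector $\bar{\mathbf A}^\top\mathbf r/\|\mathbf r\|$ agrees outside $\mathcal J$ with $\eta\bar{\mathbf x}+\boldsymbol\Xi\mathbf c_{t+1}$ for a scalar $\eta$. Take the inner product with $\mathbf v$. Lemma 3(a) gives $|\mathbf v^\top\boldsymbol\Xi\mathbf c_{t+1}|=o(\nu\sqrt n)$, so
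$$
\eta=(1+o(1))\zeta\sqrt n/\nu .
$$
By (5), the entries of $\bar{\mathbf A}^\top\mathbf r/\|\mathbf r\|$ inside $\mathcal J$ are $o(\eta)$.

Say that iteration $t+1$ is *wasted* in $G$ if $G$ has unselected support indices and none of them is picked. In that case, each such index $i$ satisfies
$$
R_i+M_G\ge(1-o(1))\,\zeta\sqrt n/\nu .\tag{6}
$$

*The first $s$ iterations.* Call a group regular if it is not among the at most $N_1$ exceptions in Lemma 3(d) with $j=s$. Suppose that no regular group has wasted any of the first $t<s$ iterations. Then $|\mathcal J\setminus S|\le sN_1$, each regular group has $s-t$ unselected support indices, and
$$
\nu^2\le\kappa^2\bigl((s-t)k+sN_1\bigr)+\sigma^2=(1+o(1))\kappa^2(s-t)k .
$$
If a regular group wasted iteration $t+1$, taking the Euclidean norm of (6) over its $s-t$ indices would give
$$
X_G+\sqrt sM_G\ge(1-o(1))\sqrt\rho/\kappa .
$$
This contradicts regularity, because $\rho\ge(1+\epsilon)\kappa^2\psi_s(a,b)$. Hence at most $N_1$ groups are incomplete after $s$ iterations.

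*Later iterations.* Suppose that at most $N_j$ groups are incomplete after $js$ iterations, where $j<\ell$. From then on, $\nu^2\le\kappa^2sN_j+\sigma^2$. A group that is still incomplete $s$ iterations later has wasted one of them. By (6), it contains an index with $R_i^2\ge\delta n/(N_j+1)$. Lemma 3(c) allows at most $N_{j+1}$ such groups.

Since $N_\ell<1$, the support is covered at time $T$. At that time $\mathbf A(\hat{\mathbf x}^T-\mathbf x^*)=\mathbf Q(\mathbf w-\mathbf r)$. Lemma 3 and (5) give $\|\hat{\mathbf x}^T-\mathbf x^*\|\le2\Lambda\sigma$ for large $k$. ∎

## Appendix C. Proof of Theorem 3

Let $n_*$ be the threshold in question, and put $\omega=1-\epsilon/2$. By conditioning on its internal randomness, we may take the procedure to be deterministic.

Every nonredundant product is equivalent to one with a unit vector orthogonal to $U$ or to $W$. Let $\mathbf q_1,\mathbf q_2,\dots$ be these vectors for the products with $\mathbf A^\top$, and let $\gamma_1,\gamma_2,\dots$ be the corresponding numbers in Lemma 1(i). The *accumulated signal-to-noise ratio* is $\beta=\sum_j\gamma_j^2$, summed over the products made so far.

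We show that a large $\nu$ keeps $\beta$ small, and that a small $\beta$ leaves many groups unresolved. The two statements are then applied in alternation.

### C.1 Upper bound on $\beta$

**Lemma 4.** Let $D\in(0,K]$ be deterministic. W.h.p., every iteration that starts with $\nu^2\ge D$ ends with $\beta\le\omega n_*/D$.

*Proof.* Condition on $\mathbf x^*$, and consider
$$
\boldsymbol\phi=\nu^{-2}\mathbf P_U^\perp\mathbf z+\sum_j\gamma_j\mathbf q_j,\qquad\text{so that }\|\boldsymbol\phi\|^2\ge\beta .
$$
Initially $\boldsymbol\phi=\mathbf y/\nu^2\sim N(\mathbf 0,\nu^{-2}\mathbf I)$. A product with $\mathbf A^\top$ changes neither $\boldsymbol\phi$ nor $\nu$.

A product $\mathbf A\mathbf u$ leaves $\beta$ unchanged. It replaces $\mathbf z$ by $\mathbf z-\alpha\mathbf A\mathbf u$ and $\nu^2$ by $\tilde\nu^2=\nu^2-\alpha^2$. By Lemma 1(ii), the increment of $\boldsymbol\phi$ is conditionally
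$$
N\bigl(\mathbf 0,(\tilde\nu^{-2}-\nu^{-2})\mathbf P_U^\perp\bigr).
$$
Hence, for every fixed $\mathbf h$, the process $\exp(\mathbf h^\top\boldsymbol\phi-\|\mathbf h\|^2/(2\nu^2))$ is a supermartingale with initial mean one.

Stop just before the first product that would bring $\nu^2$ below $D$, or at the end of the procedure. This is a stopping time, since $\alpha$ is determined before the product is made. At that time,
$$
\mathbb E\,e^{\mathbf h^\top\boldsymbol\phi}\le e^{\|\mathbf h\|^2/(2D)}\qquad\text{for all }\mathbf h\in\mathbb R^n .
$$
Any random vector with this property satisfies $\Pr(D\|\boldsymbol\phi\|^2>n+2\sqrt{nk}+2k)\le e^{-k}$ (Hsu et al., 2012). Since $k=o(n_*)$, we have $n+2\sqrt{nk}+2k\le\omega n_*$ for large $k$. ∎

### C.2 Comparison with independent groups

Consider a single group with a hidden vector $\mathbf x\in\{0,\pm1\}^m$, observed as $\sqrt B\,\mathbf x+\mathbf g$ with $\mathbf g$ standard Gaussian. In the exclusive case, $\mathbf x$ is uniform among the vectors with $s$ nonzero entries. In the plain case, its entries are independent, symmetric, and nonzero with probability $s/m$.

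Let $\pi_0(B)$ be the least probability of guessing $\mathbf x$ incorrectly. In the exclusive case, for $j\ge1$, let $\pi_j(B)$ be the least probability that a list of $j$ indices misses the support entirely.

The optimal rules are explicit. In the exclusive case, the best guess keeps the signs of the $s$ observations of largest magnitude. The best list consists of the $j$ largest, because the posterior weight of a support is a product of increasing functions of the observed magnitudes. In the plain case, the best guess thresholds all magnitudes at a common deterministic level.

**Lemma 5.**

(i) Let $a=O(b)$ and $B=\omega n_*/K$. Then $\pi_0(B)$ for first-order methods, and $\pi_1(B)$ for walks, are at least $\exp(-\omega b-O(\sqrt b))$.

(ii) For fixed $j$ with $0\le j\le m-s$, and for $B\ge1$, we have $\pi_j(B)\ge e^{-O(B)}$.

(iii) Let $a\to\infty$, $1\le j\le2a$ and $B\le2(1-c)a$, with $c\in(0,1)$ fixed. Then $\pi_j(B)\ge1-m^{-c'}$ for some fixed $c'>0$ and all large $k$.

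*Proof.* Write $\sqrt B=\tau+\tau'$ with $\tau,\tau'\ge0$. Call an observation *low* if its magnitude is at most $\tau+1$, and *high* otherwise. Integrating the Gaussian density over a unit interval gives two bounds, with a constant $c_0=c_0(s)>0$:

- A given nonzero entry is low with probability at least $c_0e^{-\tau'^2/2}$.
- Some zero entry is high with probability at least $c_0\min\{1,e^{a-(\tau+2)^2/2}\}$.

(i) Let $\theta$ be the maximizer in (1) for the relevant $\psi_j$.

For walks, take $\tau^2=2\omega(a+\theta)$ and $\tau'^2=2\omega(b-\theta)/s$. The best list fails if all $s$ nonzero entries are low and some zero entry is high.

For first-order methods in the exclusive case, take $\tau^2=2\omega(a+\theta)$ and $\tau'^2=2\omega(b-\theta)$. The best guess fails if one nonzero entry is low and some zero entry is high. In both situations, independence gives a probability of at least $\exp(-\omega(b-\theta)-\omega\theta-O(\sqrt b))$.

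In the plain case, take $\tau^2=2\omega(a+b)$ and $\tau'^2=2\omega b$. If the optimal level is at most $\tau+1$, a high zero entry causes an error. Otherwise a low nonzero entry does, and a nonzero entry exists with probability at least $1-1/e$. Either event has the required probability.

(ii) Take $\tau=0$. In the exclusive case, require all nonzero entries to be low and $\max(j,1)$ given zero entries to be high. In the plain case, use the same dichotomy as in (i).

(iii) Consider the level $\sqrt{(2-c)a}$. The probability that some nonzero entry exceeds it in magnitude is at most a fixed negative power of $m$. The number of zero entries exceeding it is binomial with mean $m^{c/2-o(1)}$. By Chebyshev's inequality, this number is below $j$ with probability at most $m^{-c/2+o(1)}$. ∎

Now fix an iteration of the procedure. From the record up to the end of that iteration, together with $\mathbf P_W\mathbf x^*$, form one of the following for each group:

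- a guess of $\mathbf x^*_G$ (the case $j=0$, for first-order methods only);
- a list of at most $j$ indices (exclusive case only), which for a walk must contain those already selected.

Let $F$ count the groups in which the guess is wrong or the list misses the support.

**Lemma 6.** For deterministic $B>0$ and $\delta\in(0,1)$, at the end of that iteration,
$$
\Pr\bigl(\beta\le B,\ F\le(1-\delta)k\pi_j(B)\bigr)\le\exp\bigl(k^{o(1)}-\delta^2k\pi_j(B)/2\bigr).
$$

*Proof.* We replace the experiment by one with independent groups, at the cost of a factor $\exp(k^{o(1)})$ in probability.

*Change of measure.* The new part of an answer $\mathbf A^\top\mathbf q$ is its component in $W^\perp\cap\mathbb R^p$. By Lemma 1(i), this component is Gaussian with mean $\gamma\mathbf P_W^\perp\mathbf x^*$. Its covariance has all eigenvalues equal to $1$, except for one equal to $\sigma^2/\nu^2$. Its density is therefore at most $\nu/\sigma$ times the Gaussian density with the same mean and identity covariance.

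Use the latter law for all such answers, and keep the law in Lemma 1(ii) for the others. There are at most $d\ell s$ modified answers, so this costs a factor $\exp(O(d\log k))$.

*Simulation.* Let $\mathbf Y(t)$, $0\le t\le B$, be a standard Brownian motion in $\mathbb R^p$ with drift $\mathbf x^*$. A simulator that sees $\mathbf Y$ and is told the numbers $\mathbf u^\top\mathbf x^*$ can run the modified experiment, since these numbers and the record determine $\mathbf P_W\mathbf x^*$, $\nu$ and $\mathbf z$.

It draws $\mathbf y\sim N(\mathbf 0,(K+\sigma^2)\mathbf I)$ and answers products with $\mathbf A$ by Lemma 1(ii). As the new part of $\mathbf A^\top\mathbf q$ it returns
$$
\gamma^{-1}\mathbf P_W^\perp\bigl(\mathbf Y(\beta+\gamma^2)-\mathbf Y(\beta)\bigr),
$$
or fresh noise if $\gamma=0$. By the strong Markov property, this has the required law. If $\beta$ would exceed $B$, the simulator stops and completes its guesses or lists arbitrarily.

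*Removing the hints.* For a walk, the numbers $\mathbf u^\top\mathbf x^*$ are the entries of $\mathbf x^*$ at the selected indices. We let the simulator probe those entries.

For a first-order method, they are determined by at most $d\ell$ integers of magnitude at most $2^dK$. The simulator guesses these integers uniformly in advance, and stops if they are inconsistent with $\|\mathbf P_W\mathbf x^*\|^2\le K$. Whatever the informed run is, it is reproduced with conditional probability at least $(2^{d+1}K+1)^{-d\ell}=\exp(-k^{o(1)})$.

In the plain case we also replace the uniform prior by the independent one. This costs a factor $O(\sqrt K)$, because the independent prior has exactly $K$ nonzero entries with probability at least a constant times $K^{-1/2}$, and is then uniform on $\mathcal X_{\rm plain}$.

*Independent groups.* Given $\mathbf Y$ and the simulator's randomness, the blocks $\mathbf x_G^*$ are now independent, with posteriors determined by $\mathbf Y_G(B)$. Let $\varpi_G$ be the least posterior failure probability in group $G$. These variables are independent with mean $\pi_j(B)$. For $\lambda>0$, the conditional expectation of $e^{-\lambda F}$ is at most
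$$
\prod_G\bigl(1-(1-e^{-\lambda})\varpi_G\bigr).
$$

Without probes, this follows from independence. With probes, attach to each group the largest conditional expectation of $e^{-\lambda\mathbf 1\{\text{failure}\}}$ attainable by completing its list. A probe changes only the factor of its own group, and does not increase that factor in expectation. The product of the factors is thus a supermartingale. Its initial value is the displayed product, because adaptive probing along the branch of zero answers is just a fixed list.

Averaging over $\mathbf Y$ gives $\mathbb Ee^{-\lambda F}\le(1-(1-e^{-\lambda})\pi_j(B))^k$. The binomial Chernoff bound completes the proof. ∎

### C.3 End of the proof

Passing to subsequences, we may assume that either $a=O(b)$ or $b=o(a)$.

**The case $a=O(b)$.** Round $j$ means iteration $j$ of a first-order method, or iterations $(j-1)s+1,\dots,js$ of a walk. Define $F_j$ at the end of the first iteration of round $j$, as follows.

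- For a first-order method and $j<\ell$, it counts the groups in which rounding $\mathbf P_W\mathbf x^*$ to the nearest integers does not give $\mathbf x^*_G$. For $j=\ell$, it counts the groups in which the output is wrong.
- For a walk, it counts the groups in which no support index has been selected. The lists here have size at most $(j-1)s+1\le m-s$.

A rounding error contributes at least $1/4$ to $\nu^2$. A group counted for a walk still has an unselected support index at the end of the round, since only $s-1$ iterations remain in it. In both cases, round $j+1$ starts with $\nu^2\ge F_j/4$.

Keep the notation $b_j=\log_{\ell+1-j}k$, and put
$$
D_j=k\exp\bigl(-(1-\epsilon/4)b_j\bigr),\qquad\text{so that }D_j\ge D_\ell=k^{\epsilon/4}.
$$
We show by induction that $F_j\ge D_j$ w.h.p.

The first iteration starts with $\nu^2\ge K$, so by Lemma 4 it ends with $\beta\le\omega n_*/K$ w.h.p. By Lemma 5(i), the relevant failure probability is at least $2D_1/k$ for large $k$. Lemma 6 with $\delta=1/2$ gives $F_1\ge D_1$ w.h.p.

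Suppose that $F_j\ge D_j$ w.h.p., where $j<\ell$. By Lemma 4, w.h.p. the first iteration of round $j+1$ ends with
$$
\beta\le4n_*/D_j=O\bigl(b\,e^{(1-\epsilon/4)b_j}\bigr)=o(b_{j+1}).
$$
By Lemma 5(ii), the failure probability is at least $e^{-o(b_{j+1})}\ge2D_{j+1}/k$. Lemma 6 again gives $F_{j+1}\ge D_{j+1}$ w.h.p. The case $j=\ell$ is the assertion of the theorem.

**The case $b=o(a)$.** Now $a\to\infty$, and all three thresholds equal $(2+o(1))Ka$.

It suffices to treat the exclusive case. Indeed, in the plain case we may reveal a uniformly random partition into groups of size $m$ with $s$ support indices each. Given this partition, $\mathbf x^*$ is uniform on the corresponding exclusive set.

Put
$$
D=(1-\epsilon/4)K,\qquad B=\omega n_*/D,\qquad\delta=1/\min(a,\log k).
$$
For large $k$, we have $B\le2(1-c)a$ with a fixed $c>0$. Suppose that w.h.p. a given iteration starts with $\nu^2\ge D$, as the first one does. By Lemma 4, w.h.p. it ends with $\beta\le B$.

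Let $\tilde{\mathbf x}=\mathbf P_W\mathbf x^*$ at the end of that iteration. In each group, list the $\lceil a\rceil$ entries of $\tilde{\mathbf x}$ of largest magnitude, together with any selected indices. The lists have size at most $j=\lceil a\rceil+\ell s\le 2a$, and $\pi_j(B)\ge1-\delta$ by Lemma 5(iii). By Lemma 6, w.h.p. at most $2\delta k$ lists meet the support.

In every other group, each support index satisfies $|\tilde x_i|\le\|\tilde{\mathbf x}_G\|/\sqrt a$. The Cauchy–Schwarz inequality gives
$$
\|\tilde{\mathbf x}\|^2=\tilde{\mathbf x}^\top\mathbf x^*\le\|\tilde{\mathbf x}\|\bigl(s\sqrt{k/a}+\sqrt{2\delta K}\bigr).
$$
Hence $\|\tilde{\mathbf x}\|^2=o(K)$, and w.h.p. the next iteration also starts with $\nu^2\ge D$.

By induction, this holds through the last iteration. A walk has then selected only $o(K)$ support indices. For a first-order method, form the lists from its output instead of $\tilde{\mathbf x}$. A group in which the output is correct has a list that meets the support, so w.h.p. the output is wrong in at least $(1-2\delta)k$ groups. ∎
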